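\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Hcal}{\mathcal{H}}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[Thinnest coverings by balls of several radii]{Thinnest coverings
of high-dimensional space by balls of several radii}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We determine asymptotically the least density of a covering of
  $\R^n$ by balls of $m$ different radii, for every $m \geq 2$. For two
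  radii it is $\ln n + O(\ln\ln n)$, for three radii it is
  $\ln\ln n + 1 + o(1)$, and each further radius applies the map
  $x \mapsto 1 + \ln x$ once more. Asymptotically, no convex body is
  worse than the ball.

  We also treat the high-dimensional version of a problem of Fejes
  T\'oth and Moln\'ar, in which all radii from an interval $[1,n^a]$
  are allowed. The optimal density forms a staircase: One more
  logarithm is taken each time $a$ passes a multiple of $1/2$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

If balls cover a space, then their total measure is at least the
measure of the space. This is the \emph{volume bound}, and a basic
question about coverings is how far it is from the truth. For
homogeneous compact metric spaces, Rolfes and Vallentin \cite{RV} bounded the
gap from above with a greedy algorithm. To bound it from below, Riener,
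Rolfes, Vallentin \cite{RRV} proposed a semidefinite programming
hierarchy, and they found that its first step gives nothing beyond the
volume bound.

\medskip

In this paper we compute the gap asymptotically for high-dimensional
Euclidean space, as soon as more than one radius is allowed.

\medskip

Let us fix the terminology. An \emph{arrangement} $\Bcal$ is a family
of closed balls $\overline{B}(z,r) \subseteq \R^n$ which consists of
finitely many orbits under a full-rank lattice $\Lambda$. We regard
$\Lambda$-periodic sets and functions as objects on the torus
$X = \R^n/\Lambda$ with Haar probability measure $\omega$. We write
$U(\Bcal)$ for the set of uncovered points and
\[
  \rho(\Bcal) = \int_X \sum_{B \in \Bcal} \mathbf{1}_B \, d\omega
\]
for the \emph{density}. A \emph{covering} is an arrangement with
$U(\Bcal) = \emptyset$. We study
\[
\begin{split}
  \theta(n,m) & = \inf\{\rho(\Bcal) : \Bcal \text{ is a covering with
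    at most $m$ different radii}\},\\
  \Theta(n,\lambda) & = \inf\{\rho(\Bcal) : \Bcal \text{ is a covering
    with all radii in } [1,\lambda]\}.
\end{split}
\]
The volume bound says that both numbers are at least $1$. Periodicity,
even with respect to a cubic lattice, is no restriction: From any
covering one can take the balls meeting a large cube and repeat them
periodically.

For equal balls one knows that
\begin{equation}
  \label{eq:equal}
  (e^{-3/2} - o(1))\, n \leq \theta(n,1) \leq (1/2 + o(1))\, n \ln n.
\end{equation}
The lower bound is due to Coxeter, Few, Rogers \cite{CFR}. The upper
bound is Dumer's \cite{Dumer} improvement of the bound
$n \ln n + n \ln\ln n + 5n$, which Rogers \cite{Rogers} proved for
translates of any convex body in dimension $n \geq 3$. Convex bodies
which need density of order $n \ln n$ were constructed recently, by Li and
Liu \cite{LL} for lattice coverings and in \cite{OpenAI} for
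translative coverings. For the ball the order of magnitude is open.

The problem for radii from an interval goes back to L.~Fejes T\'oth and
Moln\'ar \cite{FTM}, who in 1958 conjectured a lower bound for
$\Theta(2,\lambda)$; see Florian \cite{Florian} and Dorninger
\cite{Dorninger} for the work on this conjecture. For
\emph{packings} with several radii, de Laat, Oliveira, Vallentin
\cite{LOV} gave semidefinite programming bounds in all dimensions. For
coverings we know of no earlier lower bound for $\theta(n,2)$ which
tends to infinity with $n$.

\medskip

Our principal result, Theorem~\ref{thm:number}, shows that for
$m \geq 2$ there is no gap like the one in~\eqref{eq:equal}. Let $L^k$
be the $k$-th iterate of $L(x) = 1 + \ln x$. Then
\[
  \theta(n,2) = \ln n + O(\ln\ln n), \qquad
  \theta(n,m) = L^{m-1}(n) + o(1) \quad (m \geq 3),
\]
uniformly in $m$. Theorem~\ref{thm:ratio} shows that a new radius is
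useful only if it differs from the others by a factor of about
$\sqrt{n}$, even when a continuum of radii is available. In
particular, if $\ln^{(k)}$ denotes the $k$-th iterate of the logarithm, then
\[
  \Theta(n,n^a) = (1 + o(1)) \ln^{(\lfloor 2a \rfloor)} n
  \quad \text{for every fixed } a > 1 \text{ with } 2a \notin \Z.
\]

The main work lies in the lower bounds. Randomly placed balls of local
density $h$ leave a fraction $e^{-h}$ uncovered. We prove that the
smallest balls of an arbitrary arrangement cannot do essentially
better, also \emph{within the holes left by the larger balls}. This
lets us remove the radii one after another. Partial coverings by equal
balls were first studied by Erd\H{o}s, Few, Rogers \cite{EFR}. The
earlier work closest to our method is by Hoehner and Kur \cite{HK}. They
used \v{S}id\'ak's inequality to show that $N$ equal caps on $S^{n-1}$
of total measure one, arranged in antipodal pairs, leave at least
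$1/e - o(1)$ uncovered, provided $N \to \infty$ and
$\ln N = o(\sqrt{n})$.

\medskip

The remaining sections are organized as follows.

In Section~\ref{sec:gaussian} we collect, with proofs, the facts about
the Gaussian measure of polyhedra which we need. In
Section~\ref{sec:potential} we use them to replace small balls by a
potential.

We determine $\theta(n,m)$ in Section~\ref{sec:number}, and we treat
$\Theta(n,\lambda)$ in Section~\ref{sec:ratio}.

All asymptotic statements refer to $n \to \infty$, and from
Section~\ref{sec:potential} on we assume that $n$ is sufficiently large.

\section{The Gaussian measure of polyhedra}
\label{sec:gaussian}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. Let $\varphi$
and $\Phi$ be the standard normal density and distribution function,
and set
\[
  \overline{\Phi} = 1 - \Phi, \qquad \zeta(t) = \overline{\Phi}(t) + e^{-t^2}.
\]
Throughout this section we consider a polyhedron
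\[
  P = \{x \in \R^n : \langle v_i, x \rangle \leq t_i \text{ for all } i\},
  \quad \text{with } |v_i| = 1 \text{ and } t_i \geq 3.
\]

\subsection{Centered measures on polyhedra}

\v{S}id\'ak's inequality \cite{Sidak} says that symmetric slabs are
positively correlated under $\gamma$. Szarek and Werner \cite{SW} and
Nakamura and Tsuji \cite{NT} showed that in such inequalities symmetry
can be replaced by a condition on barycenters. Mulgund \cite{Mulgund}
enforced this condition for half-spaces by exponential tilting, in his
proof of the weak simplex conjecture. The first estimate in the next
lemma is a variant of these results. We give a short direct proof,
which also yields the second estimate.

\begin{lemma}
  \label{lem:centered}
  There are $\xi \in \R^n$ and $G > 0$ such that
  $d\nu = G^{-1} \mathbf{1}_P(x) e^{\langle \xi, x\rangle} d\gamma$ is
  a probability measure with mean zero, and
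  \[
    G \geq \exp\Big(-\sum_i \zeta(t_i)\Big), \qquad
    n - \int |x|^2 \, d\nu \leq 2 \sum_i t_i \varphi(t_i).
  \]
\end{lemma}

\begin{proof}
  For $t \geq 3$ put $c = 2\varphi(t)$. Then $tc < 0.03$, so
  $\varphi(t-c) \leq 1.04\,\varphi(t)$ and
  $\overline{\Phi}(t-c) \leq \varphi(t) < 0.005$. With
  $-\ln(1-x) \leq x + x^2$ for $0 \leq x \leq 1/2$ we get
  \begin{equation}
    \label{eq:c}
    \frac{\varphi(t-c)}{\Phi(t-c)} < c, \qquad
    -\ln \Phi(t-c) \leq \overline{\Phi}(t) + c\varphi(t-c) + \varphi(t)^2
    \leq \zeta(t).
  \end{equation}

  The origin is an interior point of $P$. So the function
  $\xi \mapsto \int_P e^{\langle \xi, x\rangle} d\gamma$ tends to
  infinity with $|\xi|$ and attains its minimum $G = G(P)$. Let $\xi$
  be a minimizer. The gradient vanishes there, which means that $\nu$ has
  mean zero.

  Fix $i$, write $t = t_i$, and let $P'$ be the polyhedron defined by
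  the other inequalities. Let $f$ be the density of
  $\langle v_i, x\rangle$ under
  $G^{-1}\mathbf{1}_{P'} e^{\langle \xi,x\rangle} d\gamma$, defined by
  integration over hyperplanes, and let
  $f_*(s) = \varphi(s-c)/\Phi(t-c)$ for $s \in \R$. On $(-\infty,t]$
  both functions are probability densities. There $f$ has mean $0$, and
  $f_*$ has mean $c - f_*(t)$, which is positive by~\eqref{eq:c}.

  We claim that $f \leq f_*$ on $[t,\infty)$. Marginals of log-concave
  functions are log-concave \cite{Prekopa}, so $f/f_*$ is log-concave and
  $J = \{f > f_*\}$ is an interval. Suppose that $J$ meets
  $[t,\infty)$ and put $s_0 = \min\{t, \inf J\}$. This number is finite
  because $f$ and $f_*$ have the same mass on $(-\infty,t]$. We have
  $(s-s_0)(f(s) - f_*(s)) \geq 0$ for all $s \leq t$. Integration over
  $(-\infty,t]$ shows that the mean of $f$ is at least the mean of
  $f_*$, a contradiction.

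  The claim gives
  \[
    G(P') \leq G(P) \int_\R f \leq G(P) \int_\R f_* = \frac{G(P)}{\Phi(t-c)}.
  \]
  As $G(\R^n) = 1$, the first estimate follows from~\eqref{eq:c} by
  induction on the number of inequalities.

  Let $g$ be the Lebesgue density of $\nu$. Inside $P$ the vector field
  $x g(x)$ has divergence $(n + \langle \xi, x\rangle - |x|^2) g(x)$,
  whose integral is $n - \int |x|^2 d\nu$. Its flux through the facet
  defined by the $i$-th inequality, if there is one, is
  $t f(t) \leq t f_*(t) \leq 2t\varphi(t)$. The divergence theorem gives
  the second estimate.
\end{proof}

\subsection{Polyhedra in a potential}

For $\kappa \geq 0$ let $\Hcal_\kappa$ be the set of bounded continuous
functions $H : \R^n \to [0,\infty)$ which satisfy the semidefinite
constraint
\[
  \nabla^2 H + \kappa H I \succeq 0
\]
in the sense of distributions. This is a convex cone. It is preserved by the
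smoothing operators
\[
  S_\sigma H(y) = \int H(y + \sigma x) \, d\gamma(x).
\]
For convex $H$ a theorem of Harg\'e \cite{Harge} gives
$\int H \, d\nu \leq \int H \, d\gamma$. We need a substitute for the
cone $\Hcal_\kappa$.

\begin{lemma}
  \label{lem:potential}
  For $H \in \Hcal_\kappa$ and $M > 0$ we have
  \[
    \int_P e^{-H} d\gamma \geq
    \exp\Big(-\int H \, d\gamma - \sum_i \zeta(t_i)
    - \kappa M \sum_i t_i \varphi(t_i)\Big) - e^{-M}.
  \]
  The same holds if $P$ is defined by countably many inequalities.
\end{lemma}

\begin{proof}
  The countable case follows from the finite one by dominated
  convergence. In the finite case take $\nu$ from
  Lemma~\ref{lem:centered}.

  We use the martingale embedding of $\nu$ given by the F\"ollmer
  process; see Eldan, Mikulincer, Zhai \cite[Section 2]{EMZ}. It provides a
  Brownian motion $W$ and a process $(Y_s)_{0 \leq s \leq 1}$ such that
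  $Y_1$ has law $\nu$ and the following holds. Given the past up to
  time $s < 1$, the point $Y_1$ has Lebesgue density proportional to
  $\frac{d\nu}{d\gamma}(x) e^{-|x - Y_s|^2/(2(1-s))}$, and its
  conditional mean $Z_s$ and conditional covariance $(1-s)\Gamma_s$
  satisfy $dZ_s = \Gamma_s \, dW_s$. We have $Z_0 = 0$ and
  $Z_1 = Y_1$. In our case the conditional law is a Gaussian with
  covariance $(1-s)I$ restricted to the convex set $P$. So the
  variance inequality of Brascamp and Lieb \cite{BL} gives
  $0 \preceq \Gamma_s \preceq I$.

  Put $F_s = S_{\sqrt{1-s}} H$ and
  $A_s = \frac{\kappa}{2} \int_0^s \tr(I - \Gamma_u^2) \, du$. By It\^o's
  formula the drift of $F_s(Z_s)$ is
  \[
    -\tfrac12 \tr\big((I - \Gamma_s^2) \nabla^2 F_s(Z_s)\big)
    \leq \tfrac{\kappa}{2} \tr(I - \Gamma_s^2) \, F_s(Z_s).
  \]
  Hence $e^{-A_s} F_s(Z_s)$ is a bounded supermartingale, and
  $\E[e^{-A_1} H(Z_1)] \leq \int H \, d\gamma$. By It\^o's isometry and
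  Lemma~\ref{lem:centered},
  \[
    \E A_1 = \tfrac{\kappa}{2} (n - \E |Z_1|^2) \leq \kappa \sum_i t_i\varphi(t_i).
  \]
  The function $H_M = \min\{H,M\}$ satisfies
  $H_M \leq e^{-A_1} H + A_1 M$, so
  \[
    \int H_M \, d\nu \leq \int H \, d\gamma + \kappa M \sum_i t_i\varphi(t_i).
  \]
  Since $\nu$ has mean zero, Jensen's inequality gives
  \[
    e^{-M} + \int_P e^{-H} d\gamma \geq \int_P e^{-H_M} d\gamma
    = G \int e^{-\langle \xi, x\rangle - H_M} d\nu
    \geq G \exp\Big(-\int H_M \, d\nu\Big).
  \]
  Now we insert the lower bound for $G$.
\end{proof}

\section{Replacing small balls by a potential}
\label{sec:potential}

We look at an arrangement from a point $y$ through a Gaussian window
$y + \sigma x$. In this window the balls resemble half-spaces. Those
of radius well above $\sigma n$ are essentially unaffected by the noise,
while those of radius well below $\sigma n$ become rare events to which
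Lemma~\ref{lem:potential} applies.

\begin{definition}
  Set $Q = (\ln n)^4$ and let $\sigma > 0$. The \emph{index} of a ball
  of radius $r$ is $q = \sigma n/r$. The ball is \emph{small} if
  $q \geq Q$, \emph{large} if $q \leq 1/Q$, and \emph{intermediate}
  otherwise.
\end{definition}

\begin{proposition}
  \label{prop:step}
  Let $\sigma > 0$, $p \geq Q$, and $M \geq 1$ with $p^4 M \leq n/Q$. Let
  $\Bcal$ be an arrangement in which all indices are at most $p/4$, and
  let $\rho_{\mathrm{int}}$ be the density of its intermediate
  balls. Then there are an arrangement $\Bcal'$ and a $\Lambda$-periodic
  function $h \in \Hcal_{4p^2/(n\sigma^2)}$ with the following
  properties.
  \begin{enumerate}
  \item[(a)] $\Bcal'$ arises from $\Bcal$ by deleting the small balls
    and changing every other radius $r$ to a radius $r^*$ which
    depends only on $r$ and satisfies $|\ln(r^*/r)| \leq Q^2/n$.
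  \item[(b)] With an absolute constant $C$,
    \[
      \rho(\Bcal') + \int_X h \, d\omega \leq
      (1 + C Q^{-1/2}) \rho(\Bcal) + C\rho_{\mathrm{int}}.
    \]
  \item[(c)] For every $\kappa \geq 0$ and every $\Lambda$-periodic
    $H \in \Hcal_\kappa$,
    \[
      \int_{U(\Bcal)} e^{-H} d\omega \geq e^{-32 \kappa \sigma^2 p^2 M^2}
      \int_{U(\Bcal')} e^{-S_\sigma H - h} \, d\omega - 2e^{-M}.
    \]
  \end{enumerate}
\end{proposition}

We first construct $\Bcal'$ and $h$, and then we verify (b) and (c) in
two lemmas.

\medskip

Put $n' = n - 2\sqrt{nM}$. For a ball $B = \overline{B}(z,r)$ of $\Bcal$
define
\[
  r' = \sqrt{r^2 - \sigma^2 n'}, \qquad w = \frac{\sigma n}{r'}, \qquad
  t_B(y) = \frac{r'}{\sigma} \ln \frac{|y-z|}{r'}.
\]
Since $0 < \sigma^2 n'/r^2 \leq q^2/n \leq 1/2$, we have
$q \leq w \leq 2q \leq p/2$. Let $b = \max\{3, w^{-1/2}\}$. The
\emph{core} of $B$ is the ball $B^* = \{y : t_B(y) \leq b\}$, which has radius
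$r^* = r' e^{wb/n}$. We let $\Bcal'$ consist of the cores of the balls
which are not small. Property (a) holds because $wb \leq 3w + 1/3$.

For $t \geq 3$ define the convex decreasing function
\[
  \psi_B(t) = \zeta(t) + \mu_B e^{-pt}, \quad \text{where} \quad
  \mu_B = \begin{cases} M e^{3p} & \text{if $B$ is small,}\\
    1 & \text{otherwise.}\end{cases}
\]
It satisfies
\begin{equation}
  \label{eq:psi}
  |\psi_B'(t)| \leq 8p\, \psi_B(t), \qquad t\varphi(t) \leq 32 p^2 \psi_B(t).
\end{equation}
Indeed, $\varphi(t) \leq 2t\overline{\Phi}(t)$ implies
$|\zeta'(t)| \leq 2t\zeta(t)$ and $t\varphi(t) \leq 2t^2\zeta(t)$, which
settles the case $t \leq 4p$. For $t \geq 4p$ both $|\zeta'(t)|$ and
$t\varphi(t)$ are at most $e^{-t^2/4} \leq e^{-pt}$.

Outside $B^*$ we set $h_B(y) = \psi_B(t_B(y))$. Since $t_B$ is a concave
increasing function of $|y-z|^2$, we have $h_B(y) = g(|y-z|^2)$ with $g$
convex and decreasing. We extend $h_B$ to $B^*$ by continuing $g$ along
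its tangent line. By~\eqref{eq:psi}, outside $B^*$ we have
\[
  2|g'| \leq \frac{8p}{\sigma r'} \, g \leq \frac{4p^2}{n\sigma^2} \, g.
\]
This remains true inside $B^*$, where $g'$ is constant and $g$ is
larger. Convexity of $g$ gives $\nabla^2 h_B \succeq 2g' I$, so
$h_B \in \Hcal_{4p^2/(n\sigma^2)}$. Since $h_B$ decays at least like
$|y-z|^{-2n}$, the series $h = \sum_{B \in \Bcal} h_B$ converges locally
uniformly, and $h$ is a periodic function in the same cone.

\medskip

Unless a ball is intermediate, the construction almost preserves its mass.

\begin{lemma}
  Property (b) holds.
\end{lemma}

\begin{proof}
  Let $V$ and $V'$ be the volumes of the balls of radius $r$ and
  $r'$. Then
  \[
    \ln \frac{V}{V'} = \frac{n}{2} \ln\Big(1 + \frac{w^2 n'}{n^2}\Big)
    \geq \frac{w^2}{2} - w^2 \sqrt{\frac{M}{n}} - \frac{w^4}{4n},
  \]
  so $w \leq p/2$ and $p^4 M \leq n/Q$ imply
  \begin{equation}
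    \label{eq:volume}
    V' \leq (1 + Q^{-1/2}) \, e^{-w^2/2} \, V.
  \end{equation}
  The set $\{t_B \leq t\}$ has volume $V' e^{wt}$. On $B^*$ we have
  $h_B \leq \psi_B(b) + |\psi_B'(b)| (b - t_B)$, again by concavity of
  $t_B$ in $|y-z|^2$. Therefore $\int_{\R^n} h_B \leq V'(I_1 + I_2)$, where
  \[
    I_1 = e^{wb} \Big(\psi_B(b) + \frac{|\psi_B'(b)|}{w}\Big), \qquad
    I_2 = \int_b^\infty \psi_B(t) \, w e^{wt} \, dt.
  \]
  Integrating the three summands of $\psi_B$ separately, we find
  \begin{equation}
    \label{eq:I2}
    I_2 \leq e^{w^2/2} + \sqrt{\pi} \, w e^{w^2/4} + \mu_B e^{-3(p-w)}.
  \end{equation}

  Suppose that $B$ is small. Then $w \geq Q$ and $b = 3$. By~\eqref{eq:psi}
  we have $I_1 \leq 18pM e^{3w} \leq n e^{3w}$, and the last term
  in~\eqref{eq:I2} equals $M e^{3w}$. So
  $I_1 + I_2 \leq (1 + 1/n) e^{w^2/2}$, and~\eqref{eq:volume} gives
  $\int h_B \leq (1 + O(Q^{-1/2})) V$.

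  If $B$ is not small, then $\psi_B(t)$ and $|\psi_B'(t)|$ are at most
  $e^{-t}$ for $t \geq 3$. As $1/w \leq b^2$, we get
  $I_1 \leq e^{wb} (1 + b^2) e^{-b} \leq e^{wb}$. Moreover,
  $\vol B^* = V' e^{wb}$ and $wb - w^2/2 \leq 5$. Together
  with~\eqref{eq:volume} and~\eqref{eq:I2} this gives
  $\vol B^* + \int h_B = O(V)$.

  If $B$ is large, then more is true. Here $w \leq 2/Q$ and
  $b = w^{-1/2}$, so $e^{wb} = 1 + O(Q^{-1/2})$ and
  $I_1 + I_2 = O(b^2 e^{-b}) = O(Q^{-1/2})$. Hence
  $\vol B^* + \int h_B \leq (1 + O(Q^{-1/2})) V$.

  Summation over the orbits of balls gives (b).
\end{proof}

The potential $h$ accounts for everything the deleted balls could cover.

\begin{lemma}
  Property (c) holds.
\end{lemma}

\begin{proof}
  The operator $S_\sigma$ preserves integrals over $X$. So it suffices to
  show, for every $y \in U(\Bcal')$, that
  \begin{equation}
    \label{eq:pointwise}
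    S_\sigma\big(\mathbf{1}_{U(\Bcal)} e^{-H}\big)(y) \geq
    \exp\big(-S_\sigma H(y) - h(y) - 32\kappa\sigma^2p^2M^2\big) - 2e^{-M}.
  \end{equation}
  This is trivial if $h(y) \geq M$, so let $h(y) < M$. On the core of a
  small ball we have $h_B \geq M$. Hence $y$ lies in no core at all, and
  $t_B(y) \geq 3$ for every $B \in \Bcal$.

  For $B = \overline{B}(z,r)$ put $d = |z-y|$ and $v_B = (z-y)/d$, and let
  \[
    P = \{x : \langle v_B, x\rangle \leq t_B(y) \text{ for all } B \in \Bcal\}.
  \]
  If $x \in P$ and $|x|^2 > n'$, then $y + \sigma x \in U(\Bcal)$, because
  \[
    |y + \sigma x - z|^2 > d^2 - 2dr' \ln(d/r') + \sigma^2 n'
    \geq (r')^2 + \sigma^2 n' = r^2.
  \]
  Here we used $s^2 - 2s\ln s \geq 1$ for $s = d/r' \geq 1$. The
  chi-square tail bound \cite[Lemma 1]{LM} states that
  $\gamma(\{|x|^2 \leq n - 2\sqrt{nM}\}) \leq e^{-M}$. So the left hand
  side of~\eqref{eq:pointwise} is at least
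  \[
    \int_P e^{-H(y + \sigma x)} \, d\gamma(x) - e^{-M}.
  \]
  The function $x \mapsto H(y + \sigma x)$ lies in
  $\Hcal_{\kappa\sigma^2}$. Furthermore,
  $\sum_B \zeta(t_B(y)) \leq h(y)$, and by~\eqref{eq:psi} we have
  $\sum_B t_B(y)\varphi(t_B(y)) \leq 32p^2 h(y) \leq 32p^2M$. Now
  Lemma~\ref{lem:potential} gives~\eqref{eq:pointwise}.
\end{proof}

\section{Coverings with a given number of radii}
\label{sec:number}

For a convex body $K \subseteq \R^n$ let $\theta(K,m)$ be the infimum of
the densities of periodic coverings by positive homothets of $K$ of at
most $m$ different sizes. For the ball this is $\theta(n,m)$.

The function $L(x) = 1 + \ln x$ maps $[1,\infty)$ to itself. There it is
increasing and $1$-Lipschitz, and $L(x) < x$ for $x > 1$. It enters through
the identity
\begin{equation}
  \label{eq:L}
  L(T) = \min_{x \in \R} \, (x + Te^{-x}) \quad \text{for } T > 0.
\end{equation}

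\begin{theorem}
  \label{thm:number}
  We have
  \[
    \theta(n,2) = \ln n + O(\ln\ln n), \qquad
    \theta(n,m) = L^{m-1}(n) + o(1) \quad \text{for } m \geq 3,
  \]
  uniformly in $m$. The same expressions are upper bounds for
  $\theta(K,m)$, uniformly over all convex bodies $K \subseteq \R^n$.
\end{theorem}

The proof consists of two lemmas, one for each direction.

\medskip

One more size reduces the density from $T$ to $L(T)$. As in Rogers
\cite{Rogers}, one first covers at random and then fills the holes.

\begin{lemma}
  \label{lem:number-upper}
  Every convex body $K$ satisfies $\theta(K,m+1) \leq L(\theta(K,m))$.
\end{lemma}

\begin{proof}
  Let $T > \theta(K,m)$, and let $\mathcal{C}$ be a $\Z^n$-periodic
  covering with at most $m$ sizes and density at most $T$. For large $N$
  a homothet of $K$ of volume $(\ln T)/N$ embeds in $\R^n/\Z^n$. On
  average, $N$ independent random translates of it leave a set of measure
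  $(1 - (\ln T)/N)^N \leq 1/T$ uncovered. We fix translates whose
  uncovered set $U$ has $\omega(U) \leq 1/T$, and we add the members of
  $\frac1j \mathcal{C}$ which meet $U$. The boundary of $U$ has measure zero,
  so for $j \to \infty$ the added density is at most
  $T\omega(U) + o(1)$. Thus $\theta(K,m+1) \leq \ln T + 1$.
\end{proof}

For the other direction we allow holes and charge a price $T$ for
them. Define
\[
  \cost_T(\Bcal) = \rho(\Bcal) + T \, \omega(U(\Bcal)).
\]
The cost of a covering is its density, and the cost of the empty
arrangement is $T$. For $T \geq 1$ the volume bound gives
$\cost_T(\Bcal) \geq 1$.

The smallest radius can be traded for lowering the price from $T$ to $L(T)$.

\begin{lemma}
  \label{lem:number-lower}
  Let $1 \leq m \leq \ln\ln n$, and set $p = 4Q^{2m+1}$ and
  $M = n/(Qp^4)$. For every nonempty arrangement $\Bcal$ with at most $m$
  different radii there is an arrangement $\Bcal'$ with fewer different
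  radii such that
  \[
    \cost_{L(T)}(\Bcal') \leq \big(1 + O(Q^{-1/2})\big) \cost_T(\Bcal)
    \quad \text{for } 1 \leq T \leq e^{M/2}.
  \]
  The implied constant is absolute.
\end{lemma}

\begin{proof}
  Note that $\ln M = \ln n - O(m \ln\ln n)$, so $M \geq \sqrt{n}$. We may
  assume that the smallest radius is $1$. One of the $m+1$ disjoint
  intervals $(Q^{2j}, Q^{2j+2})$, with $0 \leq j \leq m$, contains no
  radius. Choose $\sigma = Q^{2j+1}/n$ for this $j$. Then no ball is
  intermediate, the unit balls are small, and all indices are at most
  $p/4$. We apply Proposition~\ref{prop:step} with $H = 0$ and
  $\kappa = 0$. By (a) the number of radii decreases. By~\eqref{eq:L},
  (b), and (c),
  \[
  \begin{split}
    \cost_{L(T)}(\Bcal') & \leq \rho(\Bcal') +
    \int_{U(\Bcal')} (h + Te^{-h}) \, d\omega\\
    & \leq (1 + CQ^{-1/2})\rho(\Bcal) + T\omega(U(\Bcal)) + 2Te^{-M}.
  \end{split}
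  \]
  The last term is at most $2e^{-M/2} \leq Q^{-1/2}\cost_T(\Bcal)$.
\end{proof}

Let $\ln^* n$ be the least $j$ with $\ln^{(j)} n \leq 1$. Since
$L(x+3) \leq \ln x + 3$ for $x \geq 1$, induction gives
\begin{equation}
  \label{eq:logstar}
  \ln^{(j)} n + 1 \leq L^j(n) \leq \ln^{(j)} n + 3
  \quad \text{for } 1 \leq j \leq \ln^* n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
  Rogers' bound $\theta(K,1) \leq 2n\ln n$ and
  Lemma~\ref{lem:number-upper} give
  \[
    \theta(K,m) \leq L^{m-1}(2n\ln n).
  \]

  Let $2 \leq m \leq \ln\ln n$. We start with a covering and with the price
  $e^{M/2}$, and we apply Lemma~\ref{lem:number-lower} until the
  arrangement is empty. This takes at most $m$ steps, so
  \[
    \big(1 + O(mQ^{-1/2})\big) \, \theta(n,m) \geq L^m(e^{M/2})
    \geq L^{m-1}(M/2).
  \]
  As $L^{m-1}(M/2) \leq 1 + \ln n$, it follows that
  $\theta(n,m) \geq L^{m-1}(M/2) - o(1)$.

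  Both $L(2n\ln n)$ and $L(M/2)$ are equal to $L(n) + O(m\ln\ln n)$, which
  settles the case $m = 2$. Both $L^2(2n\ln n)$ and $L^2(M/2)$ are
  equal to $L^2(n) + o(1)$, and further applications of $L$ do not
  increase the error. It only remains to prove the lower bound for
  $m > \ln\ln n$. In this range $m - \ln^* n \to \infty$, so
  $L^{m-1}(n) \leq L^{m-1-\ln^* n}(4) = 1 + o(1)$ by~\eqref{eq:logstar}, and
  the volume bound suffices.
\end{proof}

From Theorem~\ref{thm:number} and~\eqref{eq:logstar} we can read off when the
volume bound is tight.

\begin{corollary}
  Let $m = m(n) \geq 2$. Then $\theta(n,m)$ is bounded if and only if
  $m \geq \ln^* n - O(1)$, and $\theta(n,m) \to 1$ if and only if
  $m - \ln^* n \to \infty$.
\end{corollary}

\section{Coverings with a given ratio of radii}
\label{sec:ratio}

In Lemma~\ref{lem:number-upper} the ratios between the sizes tend to
infinity. Now we determine how large they have to be.

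\begin{theorem}
  \label{thm:ratio}
  Fix $a > 0$ with $2a \notin \Z$.
  \begin{enumerate}
  \item[(i)] If $a < 1/2$, then
    $n^{1-2a-o(1)} \leq \Theta(n,n^a) \leq n^{1+o(1)}$.
  \item[(ii)] If $1/2 < a < 1$, then
    $(2-2a-o(1)) \ln n \leq \Theta(n,n^a) \leq (1+o(1))\ln n$.
  \item[(iii)] If $a > 1$, then
    $\Theta(n,n^a) = (1+o(1)) \ln^{(\lfloor 2a\rfloor)} n$.
  \end{enumerate}
\end{theorem}

Again there is one lemma for each direction.

\medskip

A whole band of radii, of ratio almost $\sqrt{n}$, is worth no more than
a single radius. To state this, put $D = \exp((\ln n)^{2/3}) = n^{o(1)}$.

\begin{lemma}
  \label{lem:band}
  Let $1 \leq \lambda \leq \sqrt{n}$ and $2\ln n \leq M \leq n/D^9$, and set
  $\eta = D^{13}\lambda^2M^2/n$. For every arrangement $\Bcal$ with radii
  in $[r_-,r_+]$ there is an arrangement $\Bcal'$ with radii in
  $[\lambda r_-, 2r_+]$ such that
  \[
    \cost_{L(T)-\eta}(\Bcal') \leq (1+o(1)) \cost_T(\Bcal)
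    \quad \text{for } 1 \leq T \leq e^{M/2}.
  \]
  The term $o(1)$ depends only on $n$.
\end{lemma}

\begin{proof}
  We may assume $r_- = 1$. Set
  \[
    J = \Big\lceil \frac{\ln\lambda}{\ln D} \Big\rceil \leq (\ln n)^{1/3},
    \qquad N = \Big\lfloor \frac{\ln D}{2\ln Q} \Big\rfloor,
    \qquad p = 8D^2, \qquad \kappa = p^2 n.
  \]
  Then $J/N \to 0$ and $p^4M \leq n/Q$. Starting from $\Bcal_0 = \Bcal$
  and $H_0 = 0$, we construct for $j = 1, \ldots, J$ an arrangement
  $\Bcal_j$ with radii at least $D^j$ and a periodic function
  $H_j \in \Hcal_\kappa$.

  The intervals $(2D^jQ^{2i}, 2D^jQ^{2i+2})$, with $0 \leq i < N$, are
  disjoint. So for some $i$ the balls of $\Bcal_{j-1}$ with radius in the
  $i$-th interval have density at most $\rho(\Bcal_{j-1})/N$. For
  $\sigma = 2D^jQ^{2i+1}/n$ these are the intermediate balls. We have
  $2 \leq \sigma n \leq 2D^{j+1}$, so all indices are at most
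  $2D^2 = p/4$. We apply Proposition~\ref{prop:step} and set
  \[
    \Bcal_j = \Bcal_{j-1}', \qquad H_j = S_\sigma H_{j-1} + h.
  \]
  The balls of radius at most $2D^j$ are small, so by (a) all radii in
  $\Bcal_j$ are at least $D^j$. Since $4p^2/(n\sigma^2) \leq \kappa$, we
  have $H_j \in \Hcal_\kappa$.

  Let $\Bcal' = \Bcal_J$. By (a) its radii lie in $[\lambda, 2r_+]$. By (b),
  \[
    \rho(\Bcal') + \int_X H_J \, d\omega \leq (1 + O(1/N))^J \rho(\Bcal)
    = (1+o(1))\rho(\Bcal).
  \]
  In every step $\sigma n \leq 2\lambda D^2$, so the exponent in (c) satisfies
  \[
    32\kappa\sigma^2p^2M^2 \leq 2^{19} D^{12}\lambda^2M^2/n.
  \]
  The $J$ exponents sum to at most $\eta$, and we obtain
  \[
    \omega(U(\Bcal)) \geq e^{-\eta} \int_{U(\Bcal')} e^{-H_J} d\omega - 2Je^{-M}.
  \]
  By~\eqref{eq:L} we have $L(T) - \eta \leq H_J + Te^{-\eta}e^{-H_J}$
  pointwise. We integrate this over $U(\Bcal')$ and use
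  $2JTe^{-M} \leq 2J/n = o(1)$ and $\cost_T(\Bcal) \geq 1$.
\end{proof}

On the other hand, a ratio slightly above $\sqrt{n}$ lets the smaller
balls locate the holes of the larger ones.

\begin{lemma}
  \label{lem:ratio-upper}
  Fix $k \geq 1$ and let $R = \sqrt{n} \, (\ln n)^2$. There is a covering
  with radii in $\{1, R, \ldots, R^k\}$ and density at most
  $(1+o(1))\ln^{(k)} n$.
\end{lemma}

\begin{proof}
  Fix $0 < \delta < 1$, and define $\rho_0 = n^{1+\delta}$ and
  $\rho_{i+1} = (1+\delta)\ln\rho_i$. Then
  $\rho_k \leq ((1+\delta)^2 + o(1))\ln^{(k)} n$. Since $\delta$ is
  arbitrary, it suffices to find a covering of density at most
  $(1+o(1))\rho_k$.

  Let $\varepsilon = 1/\ln n$. For a ball $B$ of radius $r$ let $B^{(j)}$ be
  the concentric ball of radius $(1 - j\varepsilon/n)r$. On the torus
  $X = \R^n/(10R^k\Z^n)$ take independent Poisson processes
  $\Pi_0, \ldots, \Pi_k$, where $\Pi_i$ has intensity
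  $\rho_i/\vol\overline{B}(0,R^i)$. The balls $\overline{B}(z,R^i)$ with
  $z \in \Pi_i$ form \emph{level} $i$. For $i = k, \ldots, 0$, in this
  order, we keep those balls of level $i$ whose center lies in
  \[
    A_i = X \setminus \bigcup \{B^{(i+2)} : B \text{ is a kept ball of
      level greater than } i\}.
  \]
  We define $A_{-1}$ by the same formula. We claim that for
  $0 \leq i \leq k$ and $y \in X$,
  \begin{equation}
    \label{eq:claim}
    \Prob(y \in A_{i-1}) \leq e^{-(1-o(1))\rho_i} + e^{-n^2}.
  \end{equation}

  To prove this, put $E = \overline{B}(y,R^i)^{(i+1)}$ and
  \[
    \Sigma = \sum_B \frac{\vol(E \cap B^{(i+2)})}{\vol E},
  \]
  where $B$ runs through all balls of level greater than $i$, kept or
  not, with $y \notin B^{(i+1)}$. If $y \in A_{i-1}$, then
  $\vol(E \cap A_i) \geq (1-\Sigma)\vol E$, and $\Pi_i$ has no point in
  $E \cap A_i$. Conditioning on the levels greater than $i$, we get
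  \[
    \Prob(y \in A_{i-1}) \leq
    \exp\big(-(1-\varepsilon)(1 - (i+1)\varepsilon/n)^n\rho_i\big)
    + \Prob(\Sigma > \varepsilon).
  \]

  To bound the last term we use twice that a half-space at distance $s$
  from the center of a ball of radius $r$ contains at most the fraction
  $e^{-ns^2/(2r^2)}$ of the ball. Let $\tau = \exp(-(\ln n)^2/8)$. For a
  level $l > i$ put $s = \varepsilon R^l/n$, and let $r$ be the radius of the
  balls $B^{(i+2)}$ of this level. Note that $ns^2 \geq R^{2i}(\ln n)^2$
  and $rs \geq R^{2i}$.

  If $y \notin B^{(i+1)}$, then $B^{(i+2)}$ lies in a half-space at
  distance $s$ from $y$. So every summand of $\Sigma$ is at most
  $\tau$. Next let $x \in E$. If $|z-x| \leq r$ and $|z-y| > r+s$, then
  \[
    \langle z-x, x-y\rangle > rs - R^{2i}/2 \geq rs/2.
  \]
  These centers $z$ lie in a half-space at distance $rs/(2R^i)$ from $x$, so they
  fill at most the fraction $\tau$ of $\overline{B}(x,r)$. By Fubini's
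  theorem, $\E\Sigma \leq \tau(\rho_1 + \cdots + \rho_k) \leq \tau n^2$. The
  exponential formula for Poisson processes, together with
  $e^u - 1 \leq 2u$ for $0 \leq u \leq 1$, now gives
  $\E e^{\Sigma/\tau} \leq e^{2n^2}$. Hence
  $\Prob(\Sigma > \varepsilon) \leq e^{2n^2 - \varepsilon/\tau} \leq e^{-n^2}$,
  which proves~\eqref{eq:claim}.

  By~\eqref{eq:claim} we have $\Prob(y \in A_i) \leq 1/\rho_i$ for
  $0 \leq i < k$. So the expected density of the kept balls is at most
  $\rho_k + k$. Take a grid of $e^{O(n\ln n)}$ points such that every point of
  $X$ is within distance $\varepsilon/n$ of the grid. By~\eqref{eq:claim} for
  $i = 0$, with probability $1-o(1)$ no grid point lies in
  $A_{-1}$. In this event every grid point lies in $B^{(1)}$ for some kept
  ball $B$, and so the kept balls cover $X$. Conditioned on this
  event, the expected density is at most $(1+o(1))(\rho_k + k)$.
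\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
  Let $k = \lfloor 2a\rfloor$. The upper bound in (i) is contained
  in~\eqref{eq:equal}. The other upper bounds follow from
  Lemma~\ref{lem:ratio-upper}, since $R^k \leq n^a$.

  For the lower bounds put $\beta = k+1-2a$, so that $0 < \beta < 1$, and
  fix $0 < \delta < \beta/(2k+3)$. Let $\Bcal$ be a covering with radii in
  $[1,n^a]$. First we apply Lemma~\ref{lem:band} with
  \[
    \lambda = n^{a - k/2 + (k+1)\delta}, \qquad
    M = M_0 = n^{\beta - (2k+3)\delta}, \qquad T = e^{M_0/2}.
  \]
  Here $\eta = D^{13}n^{-\delta}M_0 = o(M_0)$. The cost is monotone in the
  price, so we may continue with the price $M_0/3$.

  Then we apply Lemma~\ref{lem:band} another $k$ times, with
  $\lambda = n^{1/2-\delta}$ and $M = 2\ln n$. In these steps
  $\eta = o(1)$, and all prices lie in $[1,n]$. The final price is
  $L^k(M_0/3) - o(1)$. The radii of the final arrangement are at least
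  $n^{a+\delta}$ and at most $2^{k+1}n^a$, so it is empty, and its cost
  equals the final price. Hence
  \[
    \rho(\Bcal) \geq (1-o(1)) \, L^k\big(n^{\beta - (2k+3)\delta}/3\big).
  \]
  For $k \geq 2$ the right hand side is $(1-o(1))\ln^{(k)} n$. For $k = 0$
  and $k = 1$ we let $\delta$ tend to zero.
\end{proof}

We close with the cases which remain open. The bounds in (i) do not
match, and those in (ii) match only up to a constant factor. The loss
comes from the term $\eta$ in Lemma~\ref{lem:band}, and we expect that the
upper bounds are correct. At the corners of the staircase, where $2a$ is a
positive integer, we only have the bounds given by monotonicity in $a$.
Finally, our method does not improve~\eqref{eq:equal}. It shows
that the unknown factor $\ln n$ in~\eqref{eq:equal} disappears from the
leading term once a second radius is allowed.

\end{document}
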